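# Replacing arbitrary transformations of objective functions by linear ones in the search for trade-off solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Solutions with prescribed upper bounds on trade-offs can be obtained by transforming the $k$ objective functions and taking the weakly Pareto optimal solutions of the new problem. We compare linear transformations with arbitrary, possibly discontinuous ones. Suppose that, on every problem, a transformation with $n$ components enforces given bounds and keeps all solutions efficient for a given range of weight ratios. We prove that a linear transformation enforces the same bounds and keeps all solutions efficient for that range narrowed by a factor $1+\varepsilon$. Its number of components is polynomial in $k$, $n$ and $1/\varepsilon$, regardless of the size of the bounds. This follows from a linearization theorem for maps monotone with respect to a convex cone with nonempty interior. For suitable polyhedral cones, we also show that nonlinear maps can save an arbitrarily large factor.

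**Keywords:** multiple objective optimization, trade-offs, transformation of objective functions, ordering cones, order dimension.

## 1. Introduction

Let $X$ be a set of feasible solutions and let $f=(f_1,\dots,f_k):X\to\mathbf R^k$, $k\ge2$. We are concerned with the problem

$$\max_{x\in X}f(x), \tag{1}$$

in which the decision maker accepts only Pareto optimal solutions whose trade-offs stay below given bounds.

Kaliszewski and Michałowski (1997) obtained such solutions by scalarization. Podkopaev (2007) showed that a separate bound for each pair of objectives can be imposed by passing from $f$ to $\mathrm Bf$, for a suitable $k\times k$ matrix $\mathrm B$, and taking weakly Pareto optimal solutions. Linear reductions of this kind are a standard tool of preference modeling with cones (see Wiecek, 2007).

A transformation with few components discards many acceptable solutions, and keeping them can be expensive. For equal bounds greater than one, the cone of admissible weights already has $2^k-2$ extreme rays (Löhne and Rudloff, 2015). However, nothing in the approach requires linearity: one may replace $f$ by $F\circ f$ for any $F:\mathbf R^k\to\mathbf R^n$. This raises a basic question. Can a nonlinear transformation with few components do what a linear one can do only with exponentially many?

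We prove that it cannot, provided that the transformation has to work on every problem and that the weight ratios describing the solutions to be kept may be narrowed by a factor $1+\varepsilon$. Any transformation with $n$ components can then be replaced by a linear one with

$$O\!\left(k^4n^3\varepsilon^{-8}\ln^4(2kn/\varepsilon)\right)$$

components. The statement holds for each individual system of bounds, the implied constant is absolute, and no regularity of $F$ is assumed.

The closest earlier results are of two types. Karzand (2026) studies the least number of *linear* scores that represent a polyhedral cone order exactly or approximately. Without linearity, the corresponding exact quantity is essentially the dimension of Dushnik and Miller (1941). Rigidity theorems, on the other hand, describe nonlinear maps that preserve an order or an efficient set *exactly* (Lemmens, van Imhoff and van Gaans, 2019; Neussel and Stein, 2025). In our setting the order induced by $F$ is only confined between two cone orders, and it need not be translation invariant. We know of no earlier general bound on the linear number of components in terms of the nonlinear one.

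## 2. Notation and definitions

We work with the set of evaluations $Y=f(X)\subset\mathbf R^k$. Put $N_k=\{1,\dots,k\}$. The unit vectors are $e^1,\dots,e^k$, and $\mathbf 1$ is their sum. Vector inequalities are componentwise. The letter $C$ denotes absolute constants.

The Pareto set $P(Y)$ consists of those $y^*\in Y$ for which no $y\in Y\setminus\{y^*\}$ satisfies $y\ge y^*$. The weak Pareto set $W(Y)$ consists of those for which no $y\in Y$ satisfies $y>y^*$.

**Definition 1** (Kaliszewski and Michałowski, 1997) *For $i\ne j$, the trade-off $T_{ij}(y^*,Y)$ is the supremum of $(y_i-y_i^*)/(y_j^*-y_j)$ over all $y\in Y$ with $y_j<y_j^*$ and $y_s\ge y_s^*$ for $s\ne j$. The supremum of the empty set is $-\infty$.*

A *system of bounds* is a family $M=(\mu_{ij})_{i\ne j}$ of positive numbers. Its set of weights is

$$\Omega(M)=\{w>0:\ w_j\le\mu_{ij}w_i\ \text{ for all }i\ne j\}.$$

We call $y^*\in Y$ *$M$-efficient* if for every $y\in Y\setminus\{y^*\}$ there is $w\in\Omega(M)$ with $w\cdot y^*>w\cdot y$. For any map $F:\mathbf R^k\to\mathbf R^n$, put

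$$W_F(Y)=\{y\in Y:\ F(y)\in W(F(Y))\}.$$

**Definition 2** *The map $F$ enforces $M$ if, for every $Y$, each $y^*\in W_F(Y)$ belongs to $P(Y)$ and satisfies $T_{ij}(y^*,Y)\le\mu_{ij}$ for all $i\ne j$. It retains $M'$ if, for every $Y$, the set $W_F(Y)$ contains all $M'$-efficient evaluations.*

Both requirements matter, since a single weighted sum with $w\in\Omega(M)$ already enforces $M$. Let $n(M,M')$ be the least number of components of a map that enforces $M$ and retains $M'$. Let $n_{\rm lin}(M,M')$ be the same minimum over linear maps. We always assume $M'\le M$ and $\Omega(M)\ne\emptyset$.

The main result concerns a more general situation. Let $K\ne\mathbf R^k$ be a closed convex cone with nonempty interior, and let

$$K^*=\{w:\ w\cdot d\ge0\ \text{ for all }d\in K\}.$$

**Definition 3** *The map $F$ is $K$-monotone if $F(y+d)\ge F(y)$ for all $y$ and all $d\in\operatorname{int}K$. It rejects a vector $d$ if for every $y$ and every $\lambda>0$ there is $r\in N_n$ with $F_r(y+\lambda d)<F_r(y)$.*

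The index $r$ may depend on $y$ and $\lambda$. A matrix rejects $d$ exactly when one of its rows $w$ satisfies $w\cdot d<0$.

We shall use the following form of the net theorem of Haussler and Welzl (1987); see also Matoušek (2002, Chapter 10).

**Proposition 1** *Let $w$ be a random vector with values in $S\subset\mathbf R^k$, and let $0<\eta<1/2$. There is a set of at most $C(k/\eta)\ln(k/\eta)$ points of $S$ that meets every open or closed half-space containing $w$ with probability at least $\eta$.*

## 3. The main result

In the following theorem, $p$ should be read as a gain and $q$ as a loss.

**Theorem 1** *Let $K\ne\mathbf R^k$ be a closed convex cone with nonempty interior, let $F:\mathbf R^k\to\mathbf R^n$ be $K$-monotone, and let $0<\varepsilon\le1$. There is a matrix $\mathrm B$ with at most*

$$Ck^4n^3\varepsilon^{-8}\ln^4(2kn/\varepsilon) \tag{2}$$

*rows, all in $K^*\setminus\{0\}$, with the following property. If $p,q\in K$, $p+q\in\operatorname{int}K$ and $F$ rejects $p-q$, then $\mathrm B$ rejects $p-(1+\varepsilon)q$.*

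The gradients of $F$ are of no use here, since they may vanish almost everywhere. Instead, we maximize a component of $F$ over a smooth convex set lying below a random point, and take a normal vector associated with the maximizer. The sets are defined by the characteristic function of the cone (Vinberg, 1963). The devices of sup-convolution and of touching by a test function come from the theory of viscosity solutions (Crandall, Ishii and Lions, 1992). Selecting good scales by a telescoping sum is familiar from quantitative differentiation (Cheeger, 2012).

Define

$$V(v)=\left(\int_{K^*}\exp(-w\cdot v)\,dw\right)^{-1}\quad\text{for }v\in\operatorname{int}K,$$

where $dw$ is Lebesgue measure on the linear span of $K^*$. Put $V=0$ outside $\operatorname{int}K$, and $\ln0=-\infty$. The next lemma collects standard properties.

**Lemma 1** *The function $V$ is continuous, nondecreasing along $K$, and positively homogeneous of degree $\dim K^*\le k$. On $\operatorname{int}K$, the function $\ln V$ is smooth and concave, and its gradient lies in $K^*\setminus\{0\}$. Moreover,*

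$$V(v+sp)\ge V(v)\bigl(1+s\,p\cdot\nabla\ln V(v)\bigr)\quad\text{for } v\in\operatorname{int}K,\ p\in K,\ s\in\mathbf R. \tag{3}$$

*Proof.* Monotonicity, homogeneity and smoothness follow from the definition. If $v$ is a boundary point of $K$, then $w^0\cdot v=0$ for some nonzero $w^0\in K^*$. The integrand is invariant under shifts by $w^0$, so the integral diverges. Fatou's lemma now gives continuity at the boundary.

For $v\in\operatorname{int}K$, let $w$ be a random vector in $K^*$ with density $V(v)\exp(-w\cdot v)$. The gradient of $\ln V$ is the mean of $w$, and its Hessian is minus the covariance matrix. The gradient is nonzero by Euler's identity.

Put $\xi=w\cdot p\ge0$ and $S(x)=\Pr(\xi\ge x)$. A measure with a log-concave density is log-concave (Prékopa, 1973), so $S$ is log-concave. As $S(0)=1$, we get $S(x+x')\le S(x)S(x')$ for $x,x'\ge0$. Integration gives $\mathrm E\xi^2\le2(\mathrm E\xi)^2$. Hence the second derivative of $V$ along $p$, which equals $V\cdot(2(\mathrm E\xi)^2-\mathrm E\xi^2)$, is nonnegative.

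This proves (3) on the interval $(s_0,\infty)$ where $v+sp\in\operatorname{int}K$. If $s_0$ is finite, the right side of (3) is nonpositive at $s_0$ by continuity, and so also for $s<s_0$. ■

For the rest of this section, $\kappa=\varepsilon/100$.

**Lemma 2** *Let $A\subset\mathbf R^k$ be finite, $x\in\mathbf R^k$, $p,q\in K$, $\Delta\ge2$ and $\Lambda=4\Delta/\kappa$. Put*

$$h(s,t)=\max_{z\in A}\ln V(x+sp+tq-z),\qquad h_1=h(\kappa/5,\kappa/5).$$

*Assume that*

$$h(1,-1)=-\infty,\qquad h_1>-\infty,\qquad h(1/\kappa,1/\kappa)\le h_1+\Delta.$$

*Then there is a set $E\subset[-1/\kappa,1/\kappa]^2\times\mathbf R$ of volume $\kappa^4/\Lambda^2$ such that every $(s,t,\ell)\in E$ satisfies:*

(a) $h_1-\Lambda/\kappa\le\ell\le h(s,t)$;

(b) *if $z\in A$ and $\ln V(x+sp+tq-z)\ge\ell$, then the vector $w=\nabla\ln V(x+sp+tq-z)$ satisfies*

$$w\cdot p\le(1+16\kappa)\,w\cdot q \tag{4}$$

*and $\Lambda/2\le w\cdot q\le2\Lambda$.*

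*Proof.* Let $\psi(s,t)=s+\kappa s^2+t$ and $Q=\{(s,t):s\le1,\ t\le1/\kappa\}$. The function $h$ is upper semicontinuous and nondecreasing in each variable. On $Q$ it is at most $h_1+\Delta$, and it equals $-\infty$ where $t\le-1$. Hence $h-\Lambda\psi$ attains a finite maximum on $Q$ at some $(s_0,t_0)$ with $t_0>-1$. Put $h_0=h(s_0,t_0)$.

Since $\psi$ is strictly decreasing in $s$ for $s<-1/(2\kappa)$, we have $s_0\ge-1/(2\kappa)$. Thus

$$\alpha:=1+2\kappa s_0\in[0,1+2\kappa].$$

Compare $(s_0,t_0)$ with $(\kappa/5,\kappa/5)$, where $\psi\le\kappa/2$. Using $s+\kappa s^2\ge-1/(4\kappa)$, we obtain

$$\psi(s_0,t_0)\le\frac\kappa2+\frac\Delta\Lambda=\frac{3\kappa}4,\qquad h_0\ge h_1-\Lambda\Bigl(\frac1{4\kappa}+2\Bigr). \tag{5}$$

The first inequality gives $s_0+\kappa s_0^2<1+3\kappa/4$, whence $s_0\le1-\kappa/8$. It also gives $t_0\le1/(4\kappa)+\kappa$. As $1/\Lambda\le\kappa/8$, the points

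$$(s,t)=(s_0+\sigma/\Lambda,\ t_0+\tau/\Lambda),\qquad|\sigma|,|\tau|\le1,$$

lie in $Q\cap[-1/\kappa,1/\kappa]^2$.

In these coordinates put $u_z(\sigma,\tau)=\ln V(x+sp+tq-z)-h_0$. By maximality, for all $z\in A$ and $|\sigma|,|\tau|\le2\kappa$,

$$u_z(\sigma,\tau)\le\alpha\sigma+\tau+\kappa\sigma^2/\Lambda\le\alpha\sigma+\tau+\kappa^2. \tag{6}$$

Choose $z_0\in A$ with $u_{z_0}(0,0)=0$. By the first inequality in (6), the gradient of $u_{z_0}$ at the origin is $(\alpha,1)$. Concavity and (3) give, for $0\le\sigma,\tau\le\kappa$,

$$u_{z_0}(\sigma,\tau)\ge\tfrac12\ln(1+2\alpha\sigma)+\tfrac12\ln(1+2\tau)\ge\alpha\sigma+\tau-3\kappa^2. \tag{7}$$

Define $E$ by the conditions

$$0\le\sigma,\tau\le\kappa,\qquad-4\kappa^2\le\ell-h_0-\alpha\sigma-\tau\le-3\kappa^2.$$

Its volume in the coordinates $(s,t,\ell)$ is $\kappa^4/\Lambda^2$. Property (a) follows from (5) and (7).

Let $z$ be as in (b), so that $u_z(\sigma,\tau)\ge\alpha\sigma+\tau-4\kappa^2$. By (6),

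$$u_z(\sigma+\kappa,\tau)-u_z(\sigma,\tau)\le\kappa+7\kappa^2,\qquad u_z(\sigma,\tau\pm\kappa)-u_z(\sigma,\tau)\le\pm\kappa+5\kappa^2.$$

Therefore (3) yields

$$1+\frac\kappa\Lambda\,w\cdot p\le\exp(\kappa+7\kappa^2),\qquad1\pm\frac\kappa\Lambda\,w\cdot q\le\exp(\pm\kappa+5\kappa^2).$$

Since $\exp(b)\le1+b+b^2$ for $|b|\le1$, it follows that

$$w\cdot p\le(1+9\kappa)\Lambda,\qquad(1-6\kappa)\Lambda\le w\cdot q\le(1+9\kappa)\Lambda.$$

For $\kappa\le1/100$ we have $1+9\kappa\le(1+16\kappa)(1-6\kappa)$, which proves (b). ■

Call a pair $(p,q)$ *rejected* if $p,q\in K$, $p+q\in\operatorname{int}K$ and $F$ rejects $p-q$. Put

$$\rho=\frac{\kappa^2}5,\qquad\theta=k\ln\frac1\rho,\qquad\Delta=4n\theta,\qquad\Lambda=\frac{4\Delta}\kappa,\qquad\eta=\frac{\kappa^8}{128\Delta^3}.$$

**Lemma 3** *For every finite family of rejected pairs there is a random vector $w\in K^*\setminus\{0\}$ such that, for each pair of the family, (4) holds with probability at least $\eta$.*

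*Proof.* We first construct $w$. Let $D\subset D'$ be concentric cubes of volumes $1$ and $2$. Multiplying a pair by a positive number affects neither rejection nor (4). We may thus assume that $x+sp+tq\in D'$ for every pair, all $x\in D$ and all $|s|,|t|\le1/\kappa$.

Let $L$ be a positive integer and $\delta=\kappa\rho^L/10$. By continuity and homogeneity of $V$, there is $c>0$, independent of $L$, such that

$$\ln V(y-z)\le c\quad(y,z\in D'),\qquad\ln V(\delta(p+q))-\Lambda/\kappa\ge-\theta L-c \tag{8}$$

for every pair. Fix $L$ so large that the interval $J=[-\theta L-c,\ c]$ has length at most $2\theta L$.

Choose a finite set $Z\subset D'$ such that for every pair and every $x\in D$ some $z\in Z$ satisfies

$$z-x\in\operatorname{int}K,\qquad x+\delta(p+q)-z\in\operatorname{int}K. \tag{9}$$

This is possible by compactness, because $z=x+\delta(p+q)/2$ serves a whole neighborhood of $x$.

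For $r\in N_n$ and $(y,\ell)\in D'\times J$, consider the problem

$$\max\{F_r(z):\ z\in Z,\ \ln V(y-z)\ge\ell\}. \tag{10}$$

Let $z$ be its first solution in a fixed ordering of $Z$, and put $w_r(y,\ell)=\nabla\ln V(y-z)$. If (10) is infeasible, let $w_r(y,\ell)$ be a fixed element of $K^*\setminus\{0\}$. The maps $w_r$ are Borel because $Z$ is finite. Our random vector is $w=w_r(y,\ell)$, with $(r,y,\ell)$ uniform in $N_n\times D'\times J$.

Now fix a pair $(p,q)$ of the family. For $r\in N_n$ and $i\in N_L$, let $G_{ri}$ be the set of $(y,\ell)\in D'\times J$ at which $w_r$ satisfies (4) and

$$\Lambda/2\le\rho^i\,w_r\cdot q\le2\Lambda.$$

For each $r$ these sets are pairwise disjoint, as $\rho<1/4$. We estimate their total volume.

Fix $x\in D$, and put

$$A_r=\{z\in Z:F_r(z)\ge F_r(x)\},\qquad H_{ri}=\max_{z\in A_r}\ln V\Bigl(x+\frac{\rho^i}\kappa(p+q)-z\Bigr),\quad i\in N_{L+1}.$$

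The point $z$ from (9) belongs to every $A_r$, and $\rho^{L+1}/\kappa=2\delta$. Hence

$$c\ge H_{r1}\ge\dots\ge H_{r,L+1}\ge\ln V(\delta(p+q)). \tag{11}$$

By (8), all these numbers lie in $J$. So at most $n\cdot2\theta L/\Delta=L/2$ indices $i\in N_L$ satisfy $H_{ri}-H_{r,i+1}>\Delta$ for some $r$.

Let $i$ be any of the remaining indices. Choose $r$ with $F_r(x+\rho^i(p-q))<F_r(x)$, and apply Lemma 2 to $A_r$, $x$, $\rho^ip$ and $\rho^iq$. Its hypotheses hold. Indeed, $h_1=H_{r,i+1}$ and $h(1/\kappa,1/\kappa)=H_{ri}$. Moreover, if $h(1,-1)$ were finite, then $x+\rho^i(p-q)-z\in\operatorname{int}K$ for some $z\in A_r$. This would give $F_r(x+\rho^i(p-q))\ge F_r(z)\ge F_r(x)$, contrary to the choice of $r$.

Take $(s,t,\ell)$ in the resulting set $E$, and put $y=x+\rho^i(sp+tq)\in D'$. By (a), (8) and (11), we have $\ell\in J$. By (a), some element of $A_r$ is feasible in (10), so the selected solution of (10) also belongs to $A_r$. Then (b) shows that $(y,\ell)\in G_{ri}$.

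Writing $\chi_{ri}$ for the indicator of $G_{ri}$, we have proved that for every $x\in D$

$$\sum_{r,i}\int_{[-1/\kappa,1/\kappa]^2\times J}\chi_{ri}\bigl(x+\rho^i(sp+tq),\ell\bigr)\,ds\,dt\,d\ell\ \ge\ \frac L2\cdot\frac{\kappa^4}{\Lambda^2}.$$

Integrate over $x\in D$. Translation invariance of Lebesgue measure gives

$$\frac4{\kappa^2}\sum_{r,i}\operatorname{vol}G_{ri}\ge\frac{L\kappa^4}{2\Lambda^2}.$$

The measure of $N_n\times D'\times J$ is at most $4n\theta L=\Delta L$. Hence (4) holds with probability at least $\kappa^6/(8\Lambda^2\Delta)=\eta$. ■

*Proof of Theorem 1.* Inequality (4) defines a half-space. By Lemma 3 and Proposition 1, every finite family of rejected pairs admits $m=\lceil C(k/\eta)\ln(k/\eta)\rceil$ unit vectors of $K^*$ such that each pair satisfies (4) with one of them. The number $m$ does not depend on the family, and it obeys a bound of the form (2).

For a given pair, the $m$-tuples containing a solution of (4) form a closed subset of the compact space of all $m$-tuples of unit vectors of $K^*$. These closed sets have the finite intersection property. Hence one $m$-tuple serves all rejected pairs, and we take it as the rows of $\mathrm B$.

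If a row $w$ satisfies (4), then $w\cdot(p+q)>0$ forces $w\cdot q>0$. Since $16\kappa<\varepsilon$, we get $w\cdot(p-(1+\varepsilon)q)<0$. ■

## 4. Corollaries

We now return to trade-offs. Let $K(M)$ be the cone generated by the vectors $e^i$ and $\mu_{ij}e^i-e^j$. Then $K(M)^*=\Omega(M)\cup\{0\}$, so all nonzero nonnegative vectors are interior points of $K(M)$. Put

$$R(M)=\{d:\ w\cdot d<0\ \text{ for some }w\in\Omega(M)\}.$$

**Lemma 4** *If $F$ enforces $M$ and retains $M'$, then $F(y+d)>F(y)$ for all $y$ and all $d\in\operatorname{int}K(M)$, and $F$ rejects every $d\in R(M')$. Conversely, a matrix with rows in $\Omega(M)$ enforces $M$, and it retains $M'$ if it rejects every $d\in R(M')$.*

*Proof.* Let $d$ be a positive multiple of $e^i$, or of $\mu e^i-e^j$ with $\mu>\mu_{ij}$. In $Y=\{y,y+d\}$, the point $y$ is either dominated or violates a bound. Thus $y\notin W_F(Y)$, that is, $F(y+d)>F(y)$. Every interior point of $K(M)$ has the form $d'+\delta\mathbf 1$ with $d'\in K(M)$ and $\delta>0$, and so is a sum of such vectors. This proves the first assertion.

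Let $d\in R(M')$ and $\lambda>0$. For small $\delta>0$, the vector $d'=\lambda d+\delta\mathbf 1$ lies in $R(M')$, so $y$ is $M'$-efficient in $\{y,y+d'\}$. Hence $F_r(y)\ge F_r(y+d')>F_r(y+\lambda d)$ for some $r$.

Conversely, let the rows of $\mathrm B$ lie in $\Omega(M)$, and let $y^*\in W_{\mathrm B}(Y)$. For each $y\in Y$, some row $w$ satisfies $w\cdot(y-y^*)\le0$. As $w>0$, we obtain $y^*\in P(Y)$. For $y$ as in Definition 1,

$$w_i(y_i-y_i^*)\le w_j(y_j^*-y_j)\le\mu_{ij}w_i(y_j^*-y_j).$$

Thus $\mathrm B$ enforces $M$. The last assertion follows directly from the definitions. ■

In particular, the matrix of extreme rays of $K(M)^*$ enforces and retains $M$, so $n(M,M')\le n_{\rm lin}(M,M')<\infty$. The lemma also justifies our notion of retention. Every evaluation kept by a map enforcing $M$ satisfies the definition of $M$-efficiency with a non-strict inequality.

**Corollary 1** *Let $M'\le M$, $\Omega(M)\ne\emptyset$, $0<\varepsilon\le1$ and $n=n(M,M')$. Then*

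$$n_{\rm lin}\Bigl(M,\frac{M'}{1+\varepsilon}\Bigr)\le Ck^4n^3\varepsilon^{-8}\ln^4(2kn/\varepsilon).$$

*Proof.* Apply Theorem 1 to $K(M)$ and a map $F$ attaining $n(M,M')$. By Lemma 4, it suffices to show that the resulting matrix $\mathrm B$ rejects every $d\in R(M'/(1+\varepsilon))$.

Write $d=d^+-d^-$, with $d^+$ and $d^-$ its positive and negative parts, and take $w\in\Omega(M'/(1+\varepsilon))$ with $w\cdot d<0$. Divide $w_i$ by $1+\varepsilon$ whenever $d_i>0$. This gives $w'\in\Omega(M')$ with

$$(1+\varepsilon)\,w'\cdot d^+<w'\cdot d^-. \tag{12}$$

By Lemma 4, $F$ rejects $p-q$, where $p=(1+\varepsilon)d^+$ and $q=d^-$. Also $p+q\in\operatorname{int}K(M)$. So $\mathrm B$ rejects $p-(1+\varepsilon)q=(1+\varepsilon)d$. ■

Lower bounds proved for matrices therefore carry over to all transformations. Here is the simplest instance.

**Corollary 2** *Fix $1<\mu'\le\mu$. Let all bounds in $M$ equal $\mu$ and all bounds in $M'$ equal $\mu'$. There is $c=c(\mu,\mu')>0$ such that $n(M,M')\ge\exp(ck)$ for all sufficiently large $k$.*

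*Proof.* Choose $\varepsilon\in(0,1]$ so that $\gamma=\sqrt{\mu'/(1+\varepsilon)}>1$. Let the coordinates of $d$ be independent and uniform in $\{\gamma,-1\}$. With probability at least $1/2$, at least half of them are negative. Giving weight $\gamma^2$ to these and weight $1$ to the others then shows that $d\in R(M'/(1+\varepsilon))$.

Every $w\in\Omega(M)$ satisfies $(\sum w_i)^2/\sum w_i^2\ge k/\mu$. By Hoeffding's inequality,

$$\Pr(w\cdot d<0)\le\exp(-c'k),\qquad c'=\frac{(\gamma-1)^2}{2\mu(\gamma+1)^2}.$$

By Lemma 4, $n_{\rm lin}(M,M'/(1+\varepsilon))\ge\frac12\exp(c'k)$. It remains to apply Corollary 1. ■

## 5. Discussion

The estimate in Corollary 1 is independent of the bounds but cubic in $n$. If dependence on the largest bound is allowed, a different argument gives an almost linear estimate.

**Proposition 2** *Under the assumptions of Corollary 1, let $\mu=\max\mu_{ij}$. Then*

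$$n_{\rm lin}\Bigl(M,\frac{M'}{1+\varepsilon}\Bigr)\le Ck^3\mu\,n\,\varepsilon^{-1}\ln(2k\mu n/\varepsilon).$$

*Proof.* Note that $\mu\ge1$, because $\Omega(M)\ne\emptyset$. Let $F$ attain $n(M,M')$, and put $\delta=\varepsilon/(3k\mu)$ and $a=8k/\delta$. Take any $d\in R(M'/(1+\varepsilon))$ with $\|d\|_\infty=1$. By (12),

$$-w'\cdot d>\frac\varepsilon3\,w'\cdot(d^++d^-)\ge\delta\,w'\cdot\mathbf 1.$$

Thus $F$ rejects $d+\delta\mathbf 1$.

Let $\zeta$ have density proportional to $\exp(-a\|\zeta\|_\infty)$. Then $\mathrm E\|\zeta\|_\infty=k/a$, so $\|\zeta\|_\infty<\delta/2$ with probability at least $3/4$. Put

$$\Phi_{rb}(y)=\Pr(F_r(y+\zeta)\ge b).$$

The function $F_r$ is coordinatewise monotone, hence Lebesgue measurable. It increases strictly along $\mathbf 1$, so its level sets are null. Therefore $\Phi_{rb}(y)$ takes every value in $(0,1)$ as $b$ varies.

Each $\Phi_{rb}$ is continuously differentiable, with gradient in $K(M)^*$. Differentiating the density shows that, for every measurable set $S$, the derivative of $\Pr(y+\zeta\in S)$ along a vector of $\ell_\infty$-norm one is at most $a\Pr(y+\zeta\in S)$ in absolute value. In particular,

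$$|d\cdot\nabla\Phi_{rb}|\le a\min(\Phi_{rb},1-\Phi_{rb}),\qquad|d\cdot(\nabla\Phi_{rb}-\nabla\Phi_{rb'})|\le a|\Phi_{rb}-\Phi_{rb'}|. \tag{13}$$

For $\beta\in(0,1)$ put $w_r(y,\beta)=\nabla\Phi_{rb}(y)$, where $\Phi_{rb}(y)=\beta$. The second estimate holds in all directions, so $w_r$ is well defined and continuous.

Given $x$, choose $r$ with $F_r(x+d+\delta\mathbf 1/2)<b:=F_r(x-\delta\mathbf 1/2)$. The function $\varphi(s)=\Phi_{rb}(x+sd)$ satisfies $\varphi(0)\ge3/4$ and $\varphi(1)\le1/4$. By (13), if $|\beta-\varphi(s)|<-\varphi'(s)/a$, then $\beta\in(0,1)$ and $w_r(x+sd,\beta)\cdot d<0$. Such pairs $(s,\beta)$ with $s\in[0,1]$ occupy an area of at least

$$\frac2a\bigl(\varphi(0)-\varphi(1)\bigr)\ge\frac1a.$$

Let $D$ be a cube so large that its $\ell_\infty$-neighborhood $D'$ of radius one has at most twice its volume. Integrating over $x\in D$, we find that $w_r(y,\beta)\cdot d<0$ with probability at least $1/(2an)$ when $(r,y,\beta)$ is uniform in $N_n\times D'\times(0,1)$. This distribution does not depend on $d$. Apply Proposition 1, discard zero vectors, and use Lemma 4. ■

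If all components of $F$ are differentiable with nonzero gradients at a common point, the Jacobian at that point satisfies the conclusion of Theorem 1 with only $n$ rows. One might hope that $O(n)$ rows always suffice. They do not.

**Proposition 3** *For every $\Gamma>0$ there are $k$, $n$, a polyhedral cone $K\supset\mathbf R^k_+$ and a $K$-monotone map $F:\mathbf R^k\to\mathbf R^n$ such that every matrix with rows in $K^*$ having the rejection property of Theorem 1 with $\varepsilon=1$ has more than $\Gamma n$ rows.*

*Proof.* We combine shifted digit-interleaving orders, of the kind used by Chan, Har-Peled and Jones (2020), with the following result of Pach and Tardos (2013, Theorem 2 of the arXiv version and its proof). There is $c>0$ such that, for each small $\eta>0$ and all large $\nu$, some set of $\nu$ points in the positive orthant of $\mathbf R^4$ has this property: any subset meeting all *heavy* boxes has at least $c\eta^{-1}\ln\eta^{-1}$ elements. Here a box $\prod_{s=1}^4[0,b_s]$ is heavy if it contains at least $\eta\nu$ of the points.

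Only the order of the coordinates matters. We may thus assume that all coordinates of the points $\xi^1,\dots,\xi^\nu$, and all the numbers $b_s$, are powers of $16$ with positive integer exponents. Put $w^a=(1,\xi^a)\in\mathbf Z^5$ and $g=\lfloor(\eta\nu-1)/5\rfloor$, taking $\nu$ so large that $g\ge\eta\nu/10$. Let $k=5g$, write $y=(y^1,\dots,y^g)$ with $y^i\in\mathbf R^5$, and set

$$K=\{y:\ w^a\cdot y^i\ge0\ \text{ for all }a,i\}.$$

Choose an integer $T$ such that any six of the $w^a$ satisfy a nontrivial integer relation with coefficients less than $T/2$ in absolute value. Choose an integer $t\equiv1\pmod{T^\nu}$ so large that $\gamma=10/\sqrt t$ satisfies $3T\gamma<T^{-\nu}$. Put $R=t^{3/2}$.

For each heavy box and each $j\in N_g$, define $p,q\in K$ by

$$p^j=\Bigl(0,\frac1{b_1},\dots,\frac1{b_4}\Bigr),\qquad p^i=\frac{10}Re^1\ \ (i<j),\qquad p^i=10Re^1\ \ (i>j),$$

with $q^j=5e^1$ and $q^i=0$ for $i\ne j$. Then $p+q\in\operatorname{int}K$. If $\xi^a$ lies in the box, then $-5\le w^a\cdot(p^j-q^j)\le-1$. Otherwise $w^a\cdot(p^j-2q^j)\ge6$.

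*Linear maps.* Suppose a matrix with rows in $K^*$ rejects all the vectors $p-2q$. Each block $\omega^i$ of a row $\omega$ is a nonnegative combination of the $w^a$. If $\omega\cdot(p-2q)<0$ for a pair with index $j$, then $\omega^j_1>R\omega^i_1$ for $i>j$, and $\omega^j_1>\omega^i_1/R$ for $i<j$. Hence no row serves two different indices $j$.

By Carathéodory's theorem, $\omega^j$ is a nonnegative combination of at most five $w^a$. One of the corresponding points lies in each box served by $\omega$. So the number of rows is at least

$$\frac g5\cdot\frac c\eta\ln\frac1\eta\ \ge\ \frac{c\nu}{50}\ln\frac1\eta. \tag{14}$$

*A nonlinear map.* For $a\in N_\nu$, $u\in\{0,1,2\}$ and a large number $S>t$, put

$$F_{au}(y)=\sum_{l\in u+3\mathbf Z}\ \sum_{i=1}^gS^{gl-i}\bigl\lfloor t^{-l}\,w^a\cdot y^i+T^{-a}\bigr\rfloor.$$

Call the integer part the digit $(l,i)$. The digits vanish for large $l$, and the series converges geometrically as $l\to-\infty$. We obtain a $K$-monotone map with $n=3\nu$ components. We claim that it rejects each $p-q$.

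Given $y$ and $\lambda>0$, choose $l$ with $t^l\le\lambda<t^{l+1}$, and let $u\equiv l\pmod3$. Put $l_i=l$ for $i<j$ and $l_i=l+3$ for $i\ge j$. Say that block $i$ *obstructs* $a$ if $t^{-l_i}w^a\cdot y^i+T^{-a}$ is within $\gamma$ of an integer.

A block obstructs at most five indices. Otherwise, an integer relation $\sum m_aw^a=0$ among six of them would put $\sum m_aT^{-a}$ within $3T\gamma<T^{-\nu}$ of an integer. But this sum is a nonzero multiple of $T^{-\nu}$ of absolute value at most $1/2$. Since the box contains more than $5g$ points, it contains some $\xi^a$ with $a$ unobstructed.

For this $a$, pass from $y$ to $y+\lambda(p-q)$. The argument of the digit $(l_i,i)$ changes by less than $\gamma$, so it meets no integer. Since $t\equiv1\pmod{T^\nu}$, an integer value of the argument at a higher level would force one at level $l_i$. Hence all digits $(l',i)$ with $l'\ge l_i$ are unchanged. The digit $(l,j)$ decreases by at least one.

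The remaining digits $(l',i)$ of $F_{au}$ have weights $S^{gl-j-m}$, with distinct integers $m\ge\max(1,l-l')$. Each changes by at most $11Rt^{1+l-l'}$. Choosing $S$ so that $11Rt\sum_{m\ge1}(t/S)^m<1$, we get $F_{au}(y+\lambda(p-q))<F_{au}(y)$.

Thus $F$ rejects all the vectors $p-q$ with $3\nu$ components. For small $\eta$, the number in (14) exceeds $3\Gamma\nu$. ■

## 6. Concluding remarks

For transformations that must work on every problem, the restriction to linear maps costs at most a polynomial increase in the number of objectives, once the retained weight ratios are narrowed by a factor $1+\varepsilon$. To this accuracy, the search for a small transformation reduces to a problem of convex geometry: fitting a cone with few generators between two cones of weights.

The proof of Theorem 1 uses only comparisons between values of each $F_r$. It therefore remains valid when the components take values in arbitrary linearly ordered sets, and it yields lower bounds on the Dushnik–Miller dimension of orders that extend a cone order.

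We have not determined whether the factor $1+\varepsilon$ can be removed, or whether $n^3$ in (2) can be replaced by $n$. The cone in Proposition 3 is not of the form $K(M)$, so it also remains open whether an unbounded saving is possible for pairwise trade-off bounds themselves.

## References

Chan, T.M., Har-Peled, S. and Jones, M. (2020) On locality-sensitive orderings and their applications. *SIAM Journal on Computing* **49**, 583–600.

Cheeger, J. (2012) Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics* **65**, 1641–1670.

Crandall, M.G., Ishii, H. and Lions, P.-L. (1992) User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society* **27**, 1–67.

Dushnik, B. and Miller, E.W. (1941) Partially ordered sets. *American Journal of Mathematics* **63**, 600–610.

Haussler, D. and Welzl, E. (1987) $\varepsilon$-nets and simplex range queries. *Discrete and Computational Geometry* **2**, 127–151.

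Kaliszewski, I. and Michałowski, W. (1997) Efficient solutions and bounds on tradeoffs. *Journal of Optimization Theory and Applications* **94**, 381–394.

Karzand, M. (2026) Dimension reduction for comparison and optimization. arXiv:2612.42036.

Lemmens, B., van Imhoff, H. and van Gaans, O. (2019) On the linearity of order-isomorphisms. arXiv:1904.06393.

Löhne, A. and Rudloff, B. (2015) On the dual of the solvency cone. *Discrete Applied Mathematics* **186**, 176–185.

Matoušek, J. (2002) *Lectures on Discrete Geometry*. Springer, New York.

Neussel, F. and Stein, O. (2025) On image space transformations in multiobjective optimization. Preprint, Optimization Online.

Pach, J. and Tardos, G. (2013) Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society* **26**, 645–658; arXiv:1012.1240.

Podkopaev, D. (2007) An approach to finding trade-off solutions by a linear transformation of objective functions. *Control and Cybernetics* **36** (2).

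Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.

Vinberg, E.B. (1963) The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society* **12**, 340–403.

Wiecek, M.M. (2007) Advances in cone-based preference modeling for decision making with multiple criteria. *Decision Making in Manufacturing and Services* **1**, 153–173.
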